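# Distributed PCA with Optimal Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many bits a network must exchange to project high-dimensional data onto its principal components. On any connected graph with $n$ nodes and diameter $\Delta$, every node can obtain the coordinates of its points in a $(1+\epsilon)$-approximate rank-$k$ PCA with $\tilde O(nk^2/\epsilon+\Delta k^2/\epsilon^2)$ bits in total, whatever the number of points and their dimension. A matching lower bound holds on every graph and for any number of rounds, once the dimension exceeds a constant times $k/\epsilon^2$. The algorithm also lowers the best known additive overhead for computing the principal components explicitly.

## 1 Introduction

Principal component analysis (PCA) replaces each data point by a few coordinates, which are then used for clustering, regression or visualization. When the points are spread over a network, communication is often its main cost.

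Liang, Balcan and Kanchanapally [14], building on [7], showed that it suffices for each node to announce $O(k/\epsilon)$ local principal components. This number of vectors depends neither on the number of points nor on the dimension $d$. Each vector, however, has $d$ entries. Later work [1, 11, 2, 10] approached the $\Omega(nkd)$ cost of delivering the principal components to all nodes. But a node that only needs the coordinates of its own points does not have to see the components at all. This raises the question of what the projection itself costs in bits.

In this paper we show that the answer for high-dimensional data is
$$\tilde\Theta\left(\frac{nk^2}{\epsilon}+\frac{\Delta k^2}{\epsilon^2}\right)$$
on every network. In particular, the factor $1/\epsilon^2$ is paid once across the diameter, and not once per node. The algorithm uses a sketch that is too small to solve the problem directly. We prove that the first-order error of this sketch is confined to two small Gram matrices, and that these can be estimated cheaply.

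## 2 Background and Notations

**Distributed Setting** There are $n\ge2$ nodes on a connected graph of diameter $\Delta$, with shared random bits. Node $v$ holds a matrix $P_v$ whose rows are points in $\mathbf R^d$, and $P$ is the concatenation of these matrices. The cost of a protocol is the worst-case total number of bits sent over all edges.

Communication proceeds in rounds. Messages are prefix-free, and the earlier traffic on an edge determines whether it is used in the next round and in which direction. So the traffic across a cut forms a two-party protocol. Local computation is exact. The star graph gives the coordinator model.

**PCA** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for Euclidean length, $A_i$ for row $i$ of $A$, and $\sigma_i(A)$ for its $i$th largest singular value. Let $[A]_k$ be a best rank-$k$ approximation of $A$, and let $\mathrm{opt}(A)=\|A-[A]_k\|_F^2$. We assume $k\le d$ and $\|P\|_F\le1$.

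**Definition 1 (PCA coordinates).** *Let $Y_v$ have one row for each point of $P_v$, and a common number $k'\le k$ of columns. These matrices are $(\epsilon,\eta)$-PCA coordinates if their concatenation $Y$ satisfies*
$$\|P-YX\|_F^2\le(1+\epsilon)\,\mathrm{opt}(P)+\eta$$
*for some $k'\times d$ matrix $X$ with all singular values in $[1/2,2]$.*

Node $v$ must output $Y_v$. Nobody has to know the basis $X$. The parameter $\eta$ is a numerical precision and affects only the word length. We put $\ell=\log(2nk/\epsilon)$, and $\tilde O$ hides powers of $\ell$. When counting bits, it also hides the word length.

**Sketches** A *sign matrix* with $q$ columns has independent uniform entries $\pm1/\sqrt q$. Given positive probabilities $p_i$ on the rows of $A$, let $s=e_i/\sqrt{p_i}$ with $i\sim p$, so that $\mathbb E\,ss^T=I$. A *sampling matrix* with $q$ rows has independent rows distributed as $s^T/\sqrt q$. A *probe* asks the owner of row $i$ for the number $A_ig$, where $g$ is a shared $\pm1$ vector.

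## 3 Distributed PCA

Algorithm 1 runs on a breadth-first spanning tree. SUM means adding local contributions up the tree and sending the total back down. All random matrices are independent, and $c$ is a small absolute constant.

---

**Algorithm 1** Dimension-free distributed PCA

**Input:** local data $P_v$, and $k,\epsilon,\eta$. Set $t=k+\lceil k/\epsilon\rceil$, $N=nt$, $b=\Theta(\ell^2k/\epsilon)$.

**Phase 0: local PCA, on each node**

- Let $U_v$ hold the top $t$ left singular vectors of $P_v$, padded with zero points if needed. Let $A^0_v=U_v^TP_v$.
- Round $A^0_vJ$ to get $A_v$, where $J$ is a sign matrix with $\Theta(N/\epsilon^2)$ columns. Write $A^0,A$ for the concatenations.

**Phase 1: sampling weights**

- Use SUM to compute a scale $\tau$ and row probabilities $p$ (Lemma 4).

**Phase 2: global PCA, on the root.** Here $S,S'$ are sampling matrices with $b$ rows, and $G,G'$ are sign matrices with $b$ columns.

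- Probe $B'=S'AG'$. Set $\mu=\epsilon\tau/k$ and
$$\lambda=\mathrm{median}\{\mu,\ 10^{-5}\sigma_k(B')^2,\ \tau/k\},\qquad h=\tau/\lambda,\qquad \delta=c\mu/\lambda .$$
- Probe $B=SAG$. Let $U_B\Sigma V_B^T$ be the part of its SVD with singular values at least $\sqrt\lambda$. Define, without computing them,
$$L=AGV_B\Sigma^{-1},\qquad R=(SA)^TU_B\Sigma^{-1}.$$
- Compute symmetric estimates $\Gamma_L,\Gamma_R$ of $L^TL,R^TR$ with spectral error at most $\delta$ (Lemma 7).
- Set $M=\Gamma_L^{-1/2}[\Gamma_L^{1/2}\Sigma\Gamma_R^{1/2}]_k\Gamma_R^{-1/2}$. Let the rows of $\Xi$ be an orthonormal basis of the row space of $M$.
- Round $\Xi\Sigma^{-1}U_B^TS$ to get $\Phi$. Send each nonzero column to the owner of the corresponding row of $A$.

**Phase 3: projection**

- Use SUM to compute $\Psi=\Phi AG_3$, where $G_3$ is a sign matrix with $b$ columns.

**Output:** $Y_v=U_vA_vG_3\Psi^T(\Psi\Psi^T)^{-1/2}$.

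---

The closest earlier algorithms are for the star. Boutsidis, Woodruff and Zhong [2] send $O(nkd+nk^2/\epsilon^4)$ numbers. Huang, Lin, Zhang and Zhang [10] reduce the second term to about $\sqrt n\,k^2/\epsilon^3$. Running the latter on a random projection to dimension $O(k/\epsilon^2)$ [4] gives a dimension-free cost of about $nk^2/\epsilon^2+\sqrt n\,k^2/\epsilon^3$. For clustering, [6] recently removed the factor $d$ from the cost per node. Up to logarithms, the following theorem improves this dimension-free bound on the star by a factor of at least $1/\epsilon$, for every $n$ and $k$.

**Theorem 1.** *Let $\epsilon,\eta\in(0,1/2]$. With probability at least $0.9$, Algorithm 1, run with accuracy $\epsilon/C$ for an absolute constant $C$, outputs $(\epsilon,\eta)$-PCA coordinates whose basis $X$ has singular values in $[1-\sqrt\epsilon,1+\sqrt\epsilon]$. It uses $O(\Delta)$ rounds and*
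$$\tilde O(nk^2/\epsilon+\Delta k^2/\epsilon^2)$$
*words of $O(\log(nk/(\epsilon\eta)))$ bits.*

Several ingredients are known. Local truncation is from [14, 7], and reading a small sampled submatrix goes back to [8]. The matrix $L\Sigma R^T$ is a truncated form of the approximation $AG(SAG)^+SA$ in [3]. Our sampling weights bound ridge leverage scores [5]. Multiplying two independent compressions to estimate a covariance appears in [12]. The new step is Lemma 1, together with the choice of $\lambda$ that makes its hypotheses affordable.

**Proof Sketch of Theorem 1** The matrices $S$ and $G$ have accuracy only $\gamma=\sqrt\delta$, whereas separating nearly equal singular values takes accuracy $\delta$. The next lemma shows that correcting two Gram matrices squares the error. It is stated in units where $\lambda=1$.

**Lemma 1.** *Write $A=UDV^T+T$, where $UDV^T$ is the part of the SVD with singular values at least $4$. Let $\gamma>0$ be at most a small absolute constant, and put*
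$$\Omega_L=[U,\ T,\ TG],\qquad \Omega_R=[V,\ T^T,\ (ST)^T,\ \gamma^{-1}(ST)^TSU].$$
*Suppose that*
$$\|\Omega_L^T(S^TS-I)\Omega_L\|\le\gamma,\qquad \|\Omega_R^T(GG^T-I)\Omega_R\|\le\gamma. \tag{1}$$

*(a) $L$ and $R$ are obtained from $\Omega_L$ and $\Omega_R$ by right multiplication with matrices of norm $O(1)$. Both $L^TL$ and $R^TR$ are within $O(\gamma)$ of $I$.*

*(b) Suppose also that $\Gamma_L,\Gamma_R$ have error at most $\gamma^2$, and that $\sum_{i=k+1}^{3k}\sigma_i(A)^2=O(k)$. Then $\|A-LMR^T\|_F^2-\mathrm{opt}(A)$ is $O(k)$. If $\sigma_k(A)\ge120$, it is $O(\gamma^2k)$.*

The Gram matrices have $O(h)$ rows, and we estimate them with $\tilde O(h^2/\delta^2)$ probes. Both $h$ and $\delta$ depend on the spectrum, but $h/\delta=k/(c\epsilon)$ always. So the root needs $\tilde O(k^2/\epsilon^2)$ probes, each traveling distance $O(\Delta)$. The complete proof is in Appendices A and B.

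The same method produces the components themselves.

**Theorem 2.** *With probability at least $0.9$, all nodes can learn a subspace of dimension at most $k$ whose projector $\Pi$ satisfies $\|P-P\Pi\|_F^2\le(1+\epsilon)\mathrm{opt}(P)+\eta$. The cost is $\tilde O(nkd+\Delta k^2/\epsilon^2)$ words of $O(\log(nkd/(\epsilon\eta)))$ bits.*

On the star, this replaces the additive term $\sqrt n\,k^2/\epsilon^3$ of [10] by $k^2/\epsilon^2$.

## 4 Lower Bounds

In this section we show that both terms in Theorem 1 are necessary on every graph.

**Theorem 3.** *There are constants $\epsilon_0,C>0$ such that the following holds for every connected graph with $n\ge2$ nodes, $k\ge1$, $\eta\le\epsilon\le\epsilon_0$ and $d\ge Ck/\epsilon^2$. Any protocol that outputs $(\epsilon,\eta)$-PCA coordinates with probability at least $2/3$ sends*
$$\Omega(nk^2/\epsilon+\Delta k^2/\epsilon^2)$$
*bits, even if each node holds at most $k$ points.*

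The analysis uses an inequality of Hadar, Liu, Polyanskiy and Shayevitz [9]. Related lower bounds for covariance estimation appear in [15]. If two Gaussian data sets have correlation $\rho$ through an unknown $k\times k$ orthogonal matrix, then identifying that matrix takes $\Omega(k^2/\rho^2)$ bits. We force this in two ways. In the first instance, two distant nodes have correlation $\Theta(\epsilon)$, and their alignment determines the principal subspace. In the second, every node has correlation $\Theta(\sqrt\epsilon)$ with a dominant subspace and must find its own alignment with it. The proof is in Appendix C.

The upper and lower bounds differ by logarithmic factors, including the word length. We do not determine the optimal cost when $d\ll k/\epsilon^2$.

## A Proof of Lemma 1

In matrix identities, $O(x)$ denotes a matrix of spectral norm $O(x)$. Put
$$\tilde U=SU,\qquad \tilde V=G^TV,\qquad \tilde T=STG.$$
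By (1), $\tilde U^T\tilde U$ and $\tilde V^T\tilde V$ are within $\gamma$ of $I$, and $\|ST\|,\|TG\|\le5$. Define $U_*=\tilde U(\tilde U^T\tilde U)^{-1}$ and $V_*=\tilde V(\tilde V^T\tilde V)^{-1}$. Since $U^TT=0$ and $TV=0$, the off-diagonal blocks of (1) give
$$\|U_*^TST\|,\ \|U_*^T\tilde T\|,\ \|TGV_*\|,\ \|\tilde TV_*\|\le2\gamma,\qquad \|U_*^T\tilde TV_*\|\le4\gamma^2. \tag{2}$$
The last bound pairs the first and last blocks of $\Omega_R$. These estimates are symmetric under transposition, so each conclusion drawn from them has a transposed version.

**Proof of (a).** Since $B=\tilde UD\tilde V^T+\tilde T$,
$$\tilde UD=(B-\tilde T)V_*,\qquad D\tilde V^T=U_*^T(B-\tilde T). \tag{3}$$
Let $B^\dagger=V_B\Sigma^{-1}U_B^T$, and define the orthogonal projectors $\Pi_1=I-BB^\dagger$ and $\Pi_2=I-B^\dagger B$. Then $\|B^\dagger\|\le1$, and $\Pi_1B=\Pi_1B\Pi_2$ has norm at most $1$. By (2) and (3),
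$$4\|\Pi_1\tilde U\|\le\|\Pi_1\tilde UD\|\le2\|\Pi_2\tilde V\|+2\gamma .$$
Together with its transposed version, this gives $\|\Pi_1\tilde U\|,\|\Pi_2\tilde V\|\le\gamma$. Hence
$$\Pi_1U_*=O(\gamma),\qquad \Pi_1\tilde UD=O(\gamma),\qquad B^\dagger\tilde UD=(I-\Pi_2)V_*-B^\dagger\tilde TV_*=V_*+O(\gamma). \tag{4}$$
Since $SA=\tilde UDV^T+ST$, both $\Pi_1SA$ and $B^\dagger SA$ are $O(1)$. Moreover,
$$R^T=V_B^T\big[(B^\dagger\tilde UD)V^T+B^\dagger ST\big],$$
so $R$ is $\Omega_R$ times a matrix of norm $O(1)$. As $G^TR=V_B$, (1) implies $R^TR=I+O(\gamma)$. The same argument applies to $L=(UD\tilde V^T+TG)B^\dagger U_B$, using $SL=U_B$.

**Proof of (b).** We first bound the blocks of
$$E=A-\hat A,\qquad\text{where }\hat A=L\Sigma R^T=AGB^\dagger SA.$$
We have $U^TA=U_*^T(SA-ST)$ and $U^TAG=U_*^T(B-\tilde T)$. Therefore
$$U^TE=-U_*^TST+(\Pi_1U_*)^T\Pi_1SA+U_*^T\tilde TB^\dagger SA=O(\gamma).$$
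By symmetry, $EV=O(\gamma)$. Multiply the display by $V$ and use $TV=0$, $SAV=\tilde UD$, (2) and (4):
$$U^TEV=(\Pi_1U_*)^T\Pi_1\tilde UD+U_*^T\tilde T\,(V_*+O(\gamma))=O(\gamma^2).$$
The remaining block is $E_0=(I-UU^T)E(I-VV^T)=T-TGB^\dagger ST$, and $\|E_0\|\le29$. In particular, $E=O(1)$.

Next we account for the Gram estimates. Let
$$\Theta_L=(L^+)^T\Gamma_LL^++I-LL^+,$$
and define $\Theta_R$ likewise. By (a), both are $I+O(\gamma^2)$. Consider the inner product
$$\langle F_1,F_2\rangle'=\mathrm{tr}(\Theta_LF_1\Theta_RF_2^T).$$
For this inner product, $F_1\mapsto LL^+F_1RR^+$ is an orthogonal projection. It fixes $\hat A$ and does not increase rank. Also $\|LM_1R^T\|'=\|\Gamma_L^{1/2}M_1\Gamma_R^{1/2}\|_F$ for every $M_1$. So $F=LMR^T$ minimizes $\|\hat A-F\|'$ over all matrices of rank at most $k$.

Put $Z=F-[A]_k$ and $W=\hat A-[A]_k$. Comparing $F$ with $[A]_k$ gives $\|Z\|'^2\le2\langle W,Z\rangle'$. Since $W=(A-[A]_k)-E$, the hypothesis on the singular values gives
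$$|\langle W,Z_1\rangle|=O(\sqrt k)\,\|Z_1\|_F\qquad\text{whenever }\mathrm{rank}(Z_1)\le2k.$$
Apply this to $Z$, $(\Theta_L-I)Z\Theta_R$ and $Z(\Theta_R-I)$. We obtain $\|Z\|_F=O(\sqrt k)$, and then $\|Z\|_F^2-2\langle W,Z\rangle\le O(\gamma^2k)$. So the excess error $\Lambda=\|A-F\|_F^2-\mathrm{opt}(A)$ satisfies
$$\Lambda=\|Z\|_F^2-2\langle W+E,Z\rangle\le O(\gamma^2k)+2|\langle E,Z\rangle|. \tag{5}$$
Since $E=O(1)$ and $Z$ has rank at most $2k$, this proves $\Lambda=O(k)$.

Now assume $\sigma_k(A)\ge120$. If $U^TH=0$, $HV=0$ and $\|H\|\le116$, then $[A]_k$ is also a best rank-$k$ approximation of $A\pm H$. Comparing it with $F$ gives $2|\langle H,Z\rangle|\le\Lambda$. Taking $H=4E_0$ and $H=T$,
$$2|\langle E_0,Z\rangle|\le\Lambda/4,\qquad 2|\langle T,Z\rangle|\le\Lambda .$$
Let $Z_2=Z(I-VV^T)=F(I-VV^T)$. Then
$$\|A-F\|_F^2=\|UDV^T-FVV^T\|_F^2+\|T-Z_2\|_F^2,$$
and the first term is at least $\mathrm{opt}(A)-\|T\|_F^2$. Hence $\|Z_2\|_F^2\le\Lambda+2\langle T,Z\rangle\le2\Lambda$. Symmetrically, $\|(I-UU^T)Z\|_F^2\le2\Lambda$. Splitting $E$ into its four blocks now gives
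$$2|\langle E,Z\rangle|\le O(\gamma^2k)+O(\gamma\sqrt{k\Lambda})+\Lambda/4.$$
Substituting in (5) yields $\Lambda=O(\gamma^2k)$. □

## B Proof of Theorems 1 and 2

Assume that $\epsilon$ is below a small constant. We prove the guarantees with $O(\epsilon)$ in place of $\epsilon$. Call an event *likely* if it has probability at least $0.999$, given the earlier random choices and their success. We use fewer than $100$ such events. All matrix dimensions after Phase 0, and all sample sizes, are polynomial in $nk/\epsilon$.

**Fact 1.** *Let $G$ be a sign matrix with $q$ columns, and let $\alpha,\gamma\in(0,1/2]$. For an absolute constant $C$, each of the following holds with probability at least $1-\alpha$.*

*(a) [17] If $q\ge C(r+\log(1/\alpha))/\gamma^2$, then $|xG|^2=(1\pm\gamma)|x|^2$ for all $x$ in a fixed $r$-dimensional subspace.*

*(b) [4, 13] If $q\ge C(k+\log(1/\alpha))$ and $A$ is fixed, then $\|(I-\Pi)AG\|_F^2=(1\pm\frac12)\|(I-\Pi)A\|_F^2$ for all orthogonal projectors $\Pi$ of rank at most $k$.*

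The next fact is Theorem I of [16], specialized to outer products and combined with Markov's inequality.

**Fact 2.** *Let $(\xi_j,\xi'_j)$, $j\le\nu$, be independent copies of an exchangeable pair of random vectors of dimension $e^{O(\ell)}$. Suppose that $\|\mathbb E|\xi'|^2\xi\xi^T\|\le\alpha$ and $\mathbb E\max_j|\xi_j|^2|\xi_j'|^2\le\beta^2$. Then it is likely that*
$$\Big\|\frac1\nu\sum_j\xi_j\xi_j'^T-\mathbb E\,\xi\xi'^T\Big\|=O\big(\sqrt{\alpha\ell/\nu}+\beta\ell/\nu\big).$$

We also use the Khintchine inequality: $(\mathbb E|\Omega^Tg|^r)^{1/r}\le\sqrt r\,\|\Omega\|_F$ for $r\ge2$ and a uniform $\pm1$ vector $g$.

**Lemma 2.** *Fix $\Omega$ with $\|\Omega\|=O(1)$. Let $h\ge1$, $\gamma\le1/2$, and $q\ge C\ell^2h/\gamma^2$ for a large enough constant $C$.*

*(a) If $|\Omega^Ts|^2=O(h)$ always, a sampling matrix with $q$ rows likely satisfies $\|\Omega^T(S^TS-I)\Omega\|\le\gamma$.*

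*(b) If $\|\Omega\|_F^2=O(h)$, a sign matrix with $q$ columns likely satisfies $\|\Omega^T(GG^T-I)\Omega\|\le\gamma$.*

*Proof.* Apply Fact 2 with $\xi=\xi'$ equal to $\Omega^Ts$ or $\Omega^Tg$. In (a), $\alpha,\beta=O(h)$. In (b), Khintchine's inequality with $r=4$ gives $\alpha=O(h)$, and with $r=\Theta(\ell)$ it gives $\beta=O(\ell h)$. □

We now follow the phases. Both roundings use a grid fine enough to give Frobenius error at most $\omega=(\epsilon\eta/(nk))^{C_0}$, for a large constant $C_0$. By Fact 1(a), $J$ likely preserves squared lengths within $1\pm\epsilon$ on the row space of $A^0$. So $\|A\|_F\le2$. Let $P^{(t)}$ be the concatenation of the matrices $U_vA_v^0$.

**Lemma 3.** $\|P-P^{(t)}\|_F^2+\mathrm{opt}(A^0)\le(1+\epsilon)\mathrm{opt}(P)$.

*Proof.* Lemma 2 of [14] states that, for our $t$ and any $d\times k$ matrix $X_0$ with orthonormal columns,
$$\|PX_0\|_F^2-\|P^{(t)}X_0\|_F^2\le\epsilon\|P-PX_0X_0^T\|_F^2.$$
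(This is trivial if $t\ge d$.) The left side of our claim is at most $\|P\|_F^2-\|P^{(t)}X_0\|_F^2$. Take $X_0$ optimal for $P$. □

For $x>0$, let $\Omega_x=A(A^TA+xI)^{-1/2}$. Note that $\|\Omega_x\|\le1$.

**Lemma 4.** *With $O(k(k+\ell))$ words per tree edge, the nodes can compute $\tau$ and $p$ such that, likely,*
$$\mathrm{opt}(A)+\eta\le\tau\le3\,\mathrm{opt}(A)+\eta,$$
*and every value of $s$ satisfies $|s|^2=O(N)$ and $|\Omega_x^Ts|^2=O(k+\tau/x)$ for all $x>0$.*

*Proof.* Let $G_1,G_2$ be sign matrices with $O(k)$ and $O(\ell)$ columns. Use SUM to compute $(AG_1)^T[AG_1,AG_2]$, and set $\tau=2\,\mathrm{opt}(AG_1)+\eta$. Let $Q$ be an orthonormal basis for the columns of $AG_1$, and let $A_\perp=(I-QQ^T)A$. Each node can now compute its own rows of $Q$ and of $A_\perp G_2$.

Fact 1(b) gives the bounds on $\tau$, and also $\|A_\perp\|_F^2\le\tau$. By Fact 1(a) and a union bound, $G_2$ preserves all squared row lengths of $A_\perp$ within $1\pm\frac12$. Let $p_i$ be proportional to the integer weight
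$$w_i=1+\big\lfloor N\big(|Q_i|^2/k+|(A_\perp G_2)_i|^2/\tau\big)\big\rfloor .$$
The weights sum to $O(N)$. So $|s|^2=O(N)$, $|Q^Ts|^2=O(k)$ and $|A_\perp^Ts|^2=O(\tau)$. The last claim follows from
$$\Omega_x^Ts=\Omega_x^TQQ^Ts+(A^TA+xI)^{-1/2}A_\perp^Ts.\qquad\square$$

Each node also reports the total weight in its subtree to its parent. The root can then sample a row by drawing a uniform integer up to the total weight and routing it down the tree. The owner returns $w_i$. Thus a sample or a probe costs $O(\Delta)$ words.

**Lemma 5.** *It is likely that $\sum_{i=k+1}^{3k}\sigma_i(A)^2=O(k\lambda)$, and that either $\lambda=\mu$ or $\sigma_k(A)\ge120\sqrt\lambda$.*

*Proof.* Put $A'=S'A$. By Lemma 2(a) applied to $\Omega_\mu$, the matrix $A'^TA'+\mu I$ lies between $\frac12$ and $\frac32$ times $A^TA+\mu I$. Consequently $A'^T(A'A'^T+\mu I)^{-1/2}$ has squared Frobenius norm at most $2\|S'\Omega_\mu\|_F^2=O(k/\epsilon)$. Applying Lemma 2(b) to this matrix and combining the two comparisons gives
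$$\tfrac14\big(\sigma_k(A)^2+\mu\big)\le\sigma_k(B')^2+\mu\le\tfrac94\big(\sigma_k(A)^2+\mu\big).$$
If $\lambda>\mu$, then $\sigma_k(B')^2\ge10^5\lambda$, so $\sigma_k(A)^2\ge120^2\lambda$. If $\lambda<\tau/k$, then $\sigma_k(B')^2\le10^5\lambda$, so $\sigma_k(A)^2=O(\lambda)$, which bounds the sum. If $\lambda=\tau/k$, the sum is at most $\mathrm{opt}(A)\le k\lambda$. □

For the next two lemmas, rescale so that $\lambda=1$. Then $\tau=h\in[k,k/\epsilon]$. Put $\gamma=\sqrt\delta$. Since $h/\gamma^2=k/(c\epsilon)$, we can choose the constant in $b$ so that Lemma 2 applies with $q=b$.

**Lemma 6.** *Condition (1) likely holds, together with $\|\Omega_R\|_F^2=O(h)$ and $|\Omega_L^Ts|^2=O(h)$ for all $s$.*

*Proof.* Comparing singular values gives
$$|U^Ts|^2+|T^Ts|^2\le17|\Omega_1^Ts|^2=O(h).$$
Hence $\|U\|_F^2$, $\|T\|_F^2$ and $\|ST\|_F^2$ are $O(h)$.

Apply Lemma 2(b) to $T^T$, and Fact 1(a) to each row of $T$. This gives $\|TG\|\le5$ and $|(TG)^Ts|^2=O(h)$ for all $s$. Conditioned on such a $G$, the matrix $\Omega_L$ is fixed, and Lemma 2(a) applies to it.

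Next apply Lemma 2(a) to $[U,T]$. This gives $\|ST\|\le5$ and $\|(ST)^TSU\|\le\gamma$, and the latter matrix has rank $O(h)$. Conditioned on such an $S$, the matrix $\Omega_R$ is fixed, with norm $O(1)$ and squared Frobenius norm $O(h)$. So Lemma 2(b) applies to it. □

**Lemma 7.** *With $\tilde O(h^2/\delta^2)$ samples and probes, the root likely estimates $L^TL$ and $R^TR$ with spectral error at most $\delta$.*

*Proof.* We first build a predictor that keeps the large singular values out of the sampling noise. Let $S_0$ be a sampling matrix with $O(\ell^2k)$ rows. By Lemma 2(a) applied to $\Omega_{\tau/k}$ with accuracy $1/2$, every unit vector $x\in\ker(S_0A)$ has $|Ax|^2\le\tau/k$. For such $x$,
$$|s^TAx|^2\le|\Omega_{\tau/k}^Ts|^2\,\big(|Ax|^2+\tau/k\big)=O(h).$$
So every $s^TA$ has squared distance $O(h)$ from the row space of $S_0A$.

Let $G_0$ be a sign matrix with $O(\ell^2k)$ columns. By Fact 1(a), it preserves squared lengths within $1\pm\frac12$ on each of the $N$ subspaces spanned by that row space and one row of $A$. The sketched least-squares fit
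$$\tilde A=AG_0(S_0AG_0)^+S_0A$$
therefore satisfies $|s^T(A-\tilde A)|^2=O(h)$ for all $s$. The root probes $S_0AG_0$, $S_0AG$ and $SAG_0$.

One trial for each Gram matrix uses the following vectors.

| Target | Fresh randomness | $z\in\mathbf R^b$ | Prediction $\tilde z$ | Known matrix $H$ |
|---|---|---|---|---|
| $L^TL$ | row sample $s$ | $(AG)^Ts$ | $(\tilde AG)^Ts$ | $\Sigma^{-1}V_B^T$ |
| $R^TR$ | $\pm1$ vector $g$ | $SAg$ | $S\tilde Ag$ | $\Sigma^{-1}U_B^T$ |

The root obtains $\tilde z$ with $\tilde O(k)$ probes, by reading $s^TAG_0$ or $S_0Ag$. The vector $y=Hz$ equals $L^Ts$ or $R^Tg$, so $\mathbb E\,yy^T$ is the target. We have $\|H\|\le1$. By Lemmas 1(a) and 6, $|L^Ts|^2=O(h)$, $\|R\|_F^2=O(h)$, and $y$ has $O(h)$ coordinates.

Put $\kappa=(b/h)\|z-\tilde z\|_\infty^2$. Each coordinate of $z-\tilde z$ is a random signed sum with variance $O(h/b)$. In the first case, Hoeffding's inequality and a union bound show that, likely over $G$, $\kappa=O(\ell)$ for all $s$. In the second case, Khintchine's inequality gives $(\mathbb E\kappa^r)^{1/r}=O(\ell)$ for $r=\Theta(\ell)$.

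Choose a uniform subset $I\subseteq[b]$ of size $q=\lceil h\rceil$, probe those coordinates of $z$, and form
$$\hat z=\tilde z+\frac bq\sum_{j\in I}(z_j-\tilde z_j)e_j .$$
Given $s$ or $g$, this vector has mean $z$ and covariance at most $\kappa$ times the identity. It also satisfies $|\hat z-z|^2\le4\kappa b$. Let $\xi=H\hat z$, and obtain $\xi'$ from the same $z$ with an independent subset. Then $\mathbb E\,\xi\xi'^T=\mathbb E\,yy^T$. For every unit vector $x$,
$$\mathbb E|\xi'|^2\langle\xi,x\rangle^2\le\mathbb E\big(|y|^2+O(h)\kappa\big)\big(\langle y,x\rangle^2+\kappa\big)=O(h\ell^2).$$
This uses the uniform bounds in the first case, and Cauchy–Schwarz and Khintchine in the second. Also $|\xi||\xi'|\le2|y|^2+8\kappa b$. So Fact 2 applies with $\alpha=O(h\ell^2)$ and $\beta=O(\ell b)=O(\ell^3h/\delta)$.

Averaging $\nu=O(\ell^4h/\delta^2)$ trials and symmetrizing gives error at most $\delta$. Each trial uses $\tilde O(k)+2q=\tilde O(h)$ probes. □

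**Proof of Theorem 1.** Return to the original units. By Lemmas 5–7, Lemma 1 applies to $F=LMR^T$. Its excess error is $O(k\lambda)$ if $\lambda=\mu$, and $O(\delta k\lambda)$ otherwise. In both cases,
$$\|A-F\|_F^2\le\mathrm{opt}(A)+O(\epsilon\tau).$$

Before rounding, $\Phi A$ equals $\Xi R^T$. This matrix spans the rows of $F$ and has singular values in $[0.9,1.1]$. Rounding $\Phi$ therefore changes the projector onto its row space by $O(\omega)$. Let $K$ have orthonormal rows spanning the rows of $\Phi A$ after rounding, and let $A_r=A(I-K^TK)$. Then $\|A_r\|_F\le\|A-F\|_F+O(\omega)$.

Put $Y'=AG_3\Psi^T(\Psi\Psi^T)^{-1/2}$ and $X'=(\Psi\Psi^T)^{-1/2}\Phi A$. By Lemma 2(b), $KG_3G_3^TK^T$ is likely within $\sqrt\epsilon$ of $I$. Since $X'G_3$ has orthonormal rows, $X'$ has singular values $1\pm O(\sqrt\epsilon)$. Moreover,
$$A-Y'X'=A_r-A_rG_3G_3^TK^T(KG_3G_3^TK^T)^{-1}K.$$
The two terms have orthogonal row spaces. For orthogonal vectors $x,y$ and a uniform $\pm1$ vector $g$, we have $\mathbb E\langle x,g\rangle^2\langle y,g\rangle^2\le|x|^2|y|^2$. Hence $\mathbb E\|A_rG_3G_3^TK^T\|_F^2\le k\|A_r\|_F^2/b$. By Markov's inequality, likely
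$$\|A-Y'X'\|_F^2\le(1+O(\epsilon))\|A_r\|_F^2 .$$

Now define the basis in $\mathbf R^d$ by $X=(\Psi\Psi^T)^{-1/2}\Phi A^0$. Since $\lambda\ge\epsilon\eta/k$ and $\|S\|_F^2=O(N)$, we have $\|\Phi\|=O(\sqrt{Nk/(\epsilon\eta)})$. Our choice of $\omega$ thus makes both $\|XJ-X'\|_F$ and $\|A^0J-A\|_F$ at most $\epsilon\eta$.

The rows of $X$ and of $A^0-Y'X$ lie in the row space of $A^0$, where $J$ is a near-isometry. Also $\|Y'\|_F=O(1)$. It follows that $X$ has singular values $1\pm O(\sqrt\epsilon)$, and
$$\|A^0-Y'X\|_F^2\le(1+O(\epsilon))\,\mathrm{opt}(A^0)+O(\epsilon\eta).$$
The columns of $P_v-U_vA_v^0$ are orthogonal to those of $U_v$. By Lemma 3,
$$\|P-YX\|_F^2=\|P-P^{(t)}\|_F^2+\|A^0-Y'X\|_F^2\le(1+O(\epsilon))\,\mathrm{opt}(P)+O(\epsilon\eta).$$

It remains to count communication. Phases 1 and 3 send $\tilde O(k^2/\epsilon)$ words per tree edge. Phase 2 uses $2b^2+\tilde O(h^2/\delta^2)=\tilde O(k^2/\epsilon^2)$ probes, and sends at most $kb$ entries of $\Phi$. Each of these costs $O(\Delta)$ words. Requests can be batched into a constant number of passes over the tree.

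Up to known scale factors, every transmitted number is an integer bounded by a polynomial in $nk/(\epsilon\eta)$. Indeed, it is an index, a sum of weights, an entry of $\Phi$, or a signed sum of products of at most two entries of $A$ and $\Phi$. So it fits exactly in one word, and no further rounding occurs. If a failure event causes an overflow, the node sends zero, which makes the cost bound hold in the worst case. □

**Proof of Theorem 2.** Replace Phase 3 by a SUM of $\Phi A^0$, with each node rounding its contribution to Frobenius error $\omega/n$. As shown above, $\Phi A^0$ has singular values $\Theta(1)$ and the same row space as $X$. Projecting $P$ onto that row space costs at most $\|P-YX\|_F^2$, and rounding changes the projector by $O(\omega)$. The new SUM costs $O(kd)$ words per edge, and Phase 1 costs $\tilde O(k^2)\le\tilde O(kd)$. □

## C Proof of Theorem 3

We use the following result of [9].

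**Fact 3.** *Alice and Bob receive the two sides of finitely many independent pairs of standard Gaussians with correlation $\rho$. Let $\mathcal T_\rho$ be the law of the transcript of an interactive protocol that sends at most $q$ bits. Then $D_{\mathrm{KL}}(\mathcal T_\rho\,\|\,\mathcal T_0)\le\rho^2q$, with divergence measured in bits.*

**Lemma 8.** *There is a set $\mathcal O$ of at least $\max\{2,e^{k^2/24}\}$ orthogonal $k\times k$ matrices with pairwise Frobenius distances at least $\sqrt k$.*

*Proof.* Write a $k\times k$ standard Gaussian matrix in polar form as $OW$. Then $O$ is Haar distributed and independent of $W$, and $\mathbb EW=aI$ for some $a$. A random singular value has second moment $k$ and fourth moment at most $3k^2$. So Hölder's inequality gives $a\ge\sqrt{k/3}$. By Jensen's inequality,
$$\mathbb E\,e^{\theta a\,\mathrm{tr}\,O}\le\mathbb E\,e^{\theta\,\mathrm{tr}(OW)}=e^{\theta^2k/2}.$$
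Hence $\Pr[\mathrm{tr}\,O\ge k/2]\le e^{-k^2/24}$. This bounds the Haar measure of a ball of radius $\sqrt k$. A maximal separated set therefore has at least $e^{k^2/24}>1$ elements. □

**Lemma 9.** *Let $\rho$ be at most a small absolute constant, and let $O$ be uniform in $\mathcal O$. Alice holds $Z$, and Bob holds $Z'=\rho OZ+\sqrt{1-\rho^2}\,W$, where $Z,W$ are independent $k\times d$ standard Gaussian matrices. They exchange at most $q$ bits and output matrices $Y,Y'$, respectively, with $k$ rows and at most $k$ columns.*

*Suppose that with probability at least $0.6$ there are $X$ and a $k\times d$ matrix $H$, both with singular values in $[1/2,2]$, such that*
$$\|YX-H\|_F\le\sqrt k/100,\qquad \|Y'X-OH\|_F\le\sqrt k/100. \tag{6}$$
*Then $q=\Omega(k^2/\rho^2)$.*

*Proof.* Fix the random coins so that the success probability stays at least $0.6$. Under (6), both outputs have Frobenius norm at most $5\sqrt k$. Moreover,
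$$\|Y'-OY\|_F\le0.04\sqrt k,\qquad \|Y'-O'Y\|_F\ge0.24\sqrt k\quad\text{for all }O'\in\mathcal O\setminus\{O\}.$$
Let each player append its output to the transcript, padded to $k$ columns and rounded to a $0.01\sqrt k$-net of the ball of radius $5\sqrt k$. This adds at most $20k^2$ bits. The extended transcript determines $O$ with probability at least $0.6$. By Fano's inequality, its mutual information with $O$ is $\Omega(\log|\mathcal O|)=\Omega(k^2)$.

For fixed $O$, the entries of $(Z,O^TZ')$ form independent pairs with correlation $\rho$. At correlation zero, the law of the transcript does not depend on $O$. The mutual information is at most the average divergence from this common law. By Fact 3, it is at most $\rho^2(q+20k^2)$. The claim follows for small $\rho$. □

Consider a protocol of cost $q$, and let $C_1$ be a large constant. We describe the instances before normalization. Their squared Frobenius norms are $O(k)$ and $O(nk)$ with high probability. After undoing a fixed rescaling, the allowance $\eta\le\epsilon$ thus contributes $O(\epsilon k)$ and $O(\epsilon nk)$, respectively. The bounds on Gaussian matrices below are standard [17].

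**The term $\Delta k^2/\epsilon^2$.** Set $\rho=C_1\epsilon$. Give $Z/\sqrt d$ and $Z'/\sqrt d$ to nodes $u,v$ at distance $\Delta$, and no data to the others. Define the rank-$k$ projector
$$\Pi_*=\frac12\begin{pmatrix}I&O^T\\O&I\end{pmatrix}.$$
Since $d\ge Ck/\epsilon^2$, with probability at least $0.99$,
$$\big\|PP^T-\big((1-\rho)I+2\rho\Pi_*\big)\big\|\le\epsilon .$$
Then $\mathrm{opt}(P)\le(1-\rho+\epsilon)k$. Also $\Pi_*P$ has the two blocks $H$ and $OH$, where $H=(Z+O^TZ')/(2\sqrt d)$ has singular values in $[1/2,1]$.

Let $\hat P=YX$ come from a correct output, and let $\Pi$ project onto its column space. Since $\Pi$ has rank at most $k$,
$$\|P-\hat P\|_F^2\ge(1-\rho)k-2\epsilon k+\rho\|\Pi-\Pi_*\|_F^2+\|\Pi P-\hat P\|_F^2 .$$
The last two terms therefore sum to $O(\epsilon k)$. So $\|\hat P-\Pi_*P\|_F^2=O(k/C_1+\epsilon k)$, and $Y_u,Y_v$ satisfy (6) when $C_1$ is large and $\epsilon_0$ is small.

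The sets $\{w:\mathrm{dist}(u,w)<j\}$, for $j=1,\dots,\Delta$, define edge-disjoint cuts separating $u$ from $v$. A uniformly random one carries more than $100q/\Delta$ bits with probability at most $0.01$. So for some fixed cut, stopping at this budget leaves success probability at least $2/3-0.02>0.6$. Lemma 9 gives $q/\Delta=\Omega(k^2/\epsilon^2)$.

**The term $nk^2/\epsilon$.** If $n<1/\epsilon$, this follows from the previous bound. Otherwise set $\rho^2=C_1\epsilon$ and $H=Z/\sqrt d$. Give $\sqrt n\,H$ to one node $u$. Give every other node $v$ the matrix
$$P_v=\rho O_vH+\sqrt{(1-\rho^2)/d}\;W_v,$$
with independent uniform $O_v\in\mathcal O$ and independent standard Gaussian $W_v$.

Write $P=P_*+W$, where $W$ collects the noise terms, so that $P_*$ has rank $k$. With probability at least $0.99$, the singular values of $H$ lie in $[1/2,2]$, and
$$\|W\|_F^2=O(nk),\qquad \|W\|^2=O(1+nk/d)=O(\epsilon n).$$
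For a correct output, put $E=YX-P_*$, which has rank at most $2k$. Since $\mathrm{opt}(P)\le\|W\|_F^2$,
$$\|E\|_F^2\le2\langle W,E\rangle+O(\epsilon nk)\le2\sqrt{2k}\,\|W\|\,\|E\|_F+O(\epsilon nk).$$
Hence $\|E\|_F^2=O(\epsilon nk)$. In particular, $\|Y_uX/\sqrt n-H\|_F^2=O(\epsilon k)$, and the average of $\|Y_vX/\rho-O_vH\|_F^2$ over $v\ne u$ is $O(k/C_1)$. So the pair $Y_u/\sqrt n,\ Y_v/\rho$ satisfies (6) for at least $99\%$ of these nodes.

For at least $99\%$ of the nodes $v\ne u$, the edges at $v$ carry at most $200q/(n-1)$ bits. Thus some fixed $v$ meets this budget and satisfies (6) with probability at least $2/3-0.03>0.6$. Let Bob simulate $v$. Alice, who holds $Z$, generates the other inputs and simulates the rest of the graph. Lemma 9 gives $q/n=\Omega(k^2/\rho^2)=\Omega(k^2/\epsilon)$.

The larger of the two bounds is at least half their sum, which proves the theorem. □
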